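# The Price of Relaxing Transient Time: Tight Sample Complexity Bounds for General Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a generative model, $\widetilde O(SAH/\varepsilon^2)$ samples suffice to find an $\varepsilon$-optimal policy in a weakly communicating average-reward Markov decision process (MDP) whose optimal bias has span at most $H$. For general MDPs the known bound is $\widetilde O(SA(\mathsf B+H)/\varepsilon^2)$, where $\mathsf B$ is the largest transient time of any policy. The second bound does not contain the first, because $\mathsf B$ can be arbitrarily large even in a communicating MDP. We show that two natural repairs are false, and we determine the correct rates. If $\mathsf B$ is replaced by the time $T$ spent outside end components, the minimax sample complexity is $\widetilde\Theta(SAHT^2/\varepsilon^2)$, so the two parameters multiply. If $\mathsf B$ is replaced by the gain-dropping time $T$, the complexity under oblivious sampling is $\widetilde\Theta(SAHT^2/\varepsilon^3)$, and the exponent $3$ persists under adaptive sampling. One optimistic algorithm attains both rates and recovers the weakly communicating bound. In the second setting, the discounted plug-in method needs a further factor of $T$, whatever its discount factor.

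## 1 Introduction

In reinforcement learning with the average-reward criterion, a policy is judged by its long-run reward per step. In a general (multichain) MDP, a good policy must do two things: steer to the best reachable region of the state space, and behave well once there.

Zurek and Chen [18] quantified both tasks under a generative model. For weakly communicating MDPs, where only the second task arises, they proved the optimal bound $\widetilde O(SAH/\varepsilon^2)$. For general MDPs they introduced the transient time $\mathsf B$ and proved the bound $\widetilde O(SA(\mathsf B+H)/\varepsilon^2)$, which is minimax optimal in terms of $\mathsf B$ and $H$.

This suggests that steering has a cost which is simply added to $H$. However, $\mathsf B$ also charges for time spent inside a communicating region, where no decision is irreversible. One would expect that only the steps *between* such regions matter, or perhaps only the steps that lower the attainable gain. Either improvement would merge the two theorems of [18] into one.

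**Our contributions.** We prove that neither improvement is possible, and we find the rates that hold instead.

- If every policy spends at most $T$ expected steps outside end components, then $\Omega(SAHT^2/\varepsilon^2)$ samples are necessary (Theorem 1).
- If every policy takes at most $T$ expected gain-dropping steps, then oblivious sampling needs $\Omega(SAHT^2/\varepsilon^3)$ samples (Theorem 2). No algorithm attains the rate $\varepsilon^{-2}$, even for $H=T=2$.
- An optimistic algorithm matches both bounds, and a family of bounds between them, up to logarithmic factors (Theorem 4 and Corollary 5).
- The discounted plug-in method, which underlies [18], needs $\Omega(SAHT^3/\varepsilon^3)$ samples in the second setting (Theorem 6).

### 1.1 Comparison with related work on average-reward MDPs

| Assumption besides $\lVert h^\star\rVert_{\rm span}\le H$ | Sample complexity | Reference | Comments |
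|---|---|---|---|
| Weakly communicating | $\widetilde\Theta(SAH/\varepsilon^2)$ | [16, 18] | sharp logarithm in [22] |
| Transient time $\le \mathsf B$ | $\widetilde\Theta(SA(\mathsf B+H)/\varepsilon^2)$ | [18] | |
| Crossing time $\le T$ | $\widetilde\Theta(SAHT^2/\varepsilon^2)$ | Theorems 1, 4 | adaptive or oblivious |
| Gain-dropping time $\le T$ | $\widetilde\Theta(SAHT^2/\varepsilon^3)$ | Theorems 2, 4 | oblivious; adaptive if $A=O(1)$ |
| Gain-dropping time $\le T$ | $\Omega(SAHT^3/\varepsilon^3)$ | Theorem 6 | discounted plug-in |

*Table 1: Sample complexity under a generative model. The parameters are defined in Section 2.*

The weakly communicating case is now well understood. Later work removed the reward perturbation used in [18] (see [19]) and the need to know $H$ [20], and obtained the exact logarithmic factor for oblivious sampling [22]. Early reductions to discounted MDPs [9, 16] had an $\varepsilon^{-3}$ dependence that proved avoidable. In Theorem 2 this dependence is unavoidable.

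For general MDPs, the closest work after [18] is [21]. It introduced the gain-dropping time as a sharper substitute for $\mathsf B$ and used it to speed up planning with a known model. Lee and Ryu [10] give sample bounds for policy mirror ascent in terms of hitting times and related quantities over a policy class. Yu and Heidt [17] learn through a hierarchical decomposition of the state space. End components [6] are standard in statistical model checking, where they are detected using a lower bound on the nonzero transition probabilities [2, 3]. We assume no such bound. To our knowledge, no minimax rate was previously known under either of our assumptions.

### 1.2 Comparison with related work on discounted reductions

In terms of $H$ and the gain-dropping time $T$ alone, [21, Lemma 4.1] bounds the gain lost by a $\gamma$-discounted optimal policy by $O((1-\gamma)H(T+1)^2)$. Our Theorem 3 improves this to $O((1-\gamma)H(T+1))$ and tolerates Bernstein-type errors.

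Several of our tools are borrowed. We use the absorbing-state decoupling of [1], total-variance arguments in the spirit of [4, 18], and variance-based optimism [5]. We implement the optimism with a $\chi^2$ ball, as in [13]. Theorem 1 uses the two-state gadget of [8], and Theorem 2 uses a slow gamble like the one in [18, Theorem 4]. The difficulty of telling rare transitions from absent ones appears in [7, 18]. The new ingredients are the way our instances force a small error to be repeated, and the clipped potential in the proof of Theorem 3.

## 2 Problem setup and preliminaries

An MDP has $S$ states, $A$ actions, an unknown kernel $P$ with rows $P_{sa}$, and known rewards $r(s,a)\in[0,1]$. As in [18], policies are stationary and may be randomized. For a vector $v$, let $\sigma_{sa}(v)$ be its standard deviation under $P_{sa}$. Write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants.

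**Average-reward criterion.** The gain of $\pi$ is $\rho^\pi(s)=\lim_{k\to\infty}\frac1k\mathbb E^\pi_s\sum_{t<k}r(S_t,A_t)$, and $\rho^\star=\sup_\pi\rho^\pi$. A policy is $\varepsilon$-optimal if $\rho^\pi\ge\rho^\star-\varepsilon$ at every state. Let $\pi^\star$ be a deterministic Blackwell-optimal policy and let $h^\star$ be its bias.

We use the following facts from [14, Chapters 8–10]. The pair $(\rho^\star,h^\star)$ solves
$$\rho(s)=\max_aP_{sa}\rho,\qquad \rho(s)+h(s)=\max_{a:\,P_{sa}\rho=\rho(s)}\{r(s,a)+P_{sa}h\},\tag{1}$$
and $\pi^\star$ attains both maxima. Every solution $(\rho,h)$ of (1) has $\rho=\rho^\star$. A policy $\pi$ attaining both maxima has bias $h-P_\pi^\infty h$, where $P_\pi^\infty$ is its limiting matrix.

**Complexity parameters.** Throughout, $H\ge1$ is an upper bound on $\lVert h^\star\rVert_{\rm span}=\max h^\star-\min h^\star$. The transient time $\mathsf B$ is the largest expected time that a deterministic policy spends in its own transient states.

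An *end component* is a nonempty set of state-action pairs whose transitions stay among its states and make those states strongly connected. The *time in* a set of pairs is the largest expected number of visits to it, over deterministic policies and initial states. We consider three such times.

- The **crossing time** $\mathsf T_{\rm cross}$ is the time in pairs that belong to no end component.
- The **gain-changing time** $\mathsf T_{\rm chg}$ is the time in pairs $(s,a)$ that have a possible successor $s'$ with $\rho^\star(s')\ne\rho^\star(s)$.
- The **gain-dropping time** $\mathsf T_{\rm drop}$ [21] is the time in pairs with $P_{sa}\rho^\star<\rho^\star(s)$.

Lemma 7 shows that
$$\mathsf T_{\rm drop}\le\mathsf T_{\rm chg}\le\mathsf T_{\rm cross}\le\mathsf B.$$
Communicating MDPs have $\mathsf T_{\rm cross}=0$. Weakly communicating MDPs have constant $\rho^\star$, so $\mathsf T_{\rm chg}=0$.

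**Sampling model.** A query at $(s,a)$ returns an independent draw from $P_{sa}$. An algorithm has *budget* $N$ if it never makes more than $N$ queries. It is *oblivious* if its queries do not depend on the answers, and *adaptive* otherwise. It is *$\varepsilon$-correct* on a class if, for each MDP in the class, it returns an $\varepsilon$-optimal policy with probability at least $3/4$.

## 3 Main results: lower bounds

In this section we assume
$$S\ge7,\qquad A\ge2,\qquad H\ge2,\qquad G\ge T\ge2,\qquad 0<\varepsilon\le1/16.\tag{2}$$
We begin with the mildest relaxation of $\mathsf B$, which ignores only the time spent inside end components.

**Theorem 1 (Span and crossing time multiply).** *Every algorithm that is $\varepsilon$-correct on the MDPs with $\lVert h^\star\rVert_{\rm span}\le H$ and $\mathsf T_{\rm cross}\le T$ has budget*
$$N\ge c\,SA\,\frac{HT^2}{\varepsilon^2}.$$

In particular, no bound of the form $\widetilde O(SA(H+\mathrm{poly}(\mathsf T_{\rm cross}))/\varepsilon^2)$ holds.

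*Proof highlights.* A decision state leads to one of two regions, whose gains differ by $\Theta(\varepsilon/T)$. In the data both regions look closed, so either choice appears acceptable. In fact both lead back to the decision state, through transitions too rare to be observed. A wrong choice is therefore repeated $\Theta(T)$ times, and the learner must compare the two gains to accuracy $\varepsilon/T$. The rare transitions lie inside end components, so waiting for them adds no crossing time.

Passing to the gain-dropping time changes the exponent of $\varepsilon$ as well.

**Theorem 2 (Cubic lower bound).** *Let $\Lambda=\min\{G,HT^2/\varepsilon\}$. Consider the MDPs with $\lVert h^\star\rVert_{\rm span}\le H$, $\mathsf T_{\rm drop}\le T$ and $\mathsf T_{\rm cross}\le G$. Every algorithm that is $\varepsilon$-correct on this class has budget $N\ge cS\Lambda/\varepsilon^2$. If it is oblivious, then $N\ge cSA\Lambda/\varepsilon^2$.*

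Taking $G$ large rules out a bound $\widetilde O(SAf(H,\mathsf T_{\rm drop})/\varepsilon^2)$ for every function $f$.

*Proof highlights.* A single gain-dropping step can commit the agent to a slow, slightly unfair gamble. The steps of the gamble itself preserve the gain in expectation, so they are not counted. If each round loses $\varepsilon/T$, the span constraint allows it to last $HT/\varepsilon$ steps. Over $T$ rounds, the evidence about one biased coin is spread across $HT^2/\varepsilon$ transitions.

## 4 Main results: matching upper bounds

We first give a deterministic reduction from the average-reward problem to an approximate discounted Bellman equation. Discounted values are normalized to lie in $[0,1]$.

**Theorem 3 (Average-to-discount reduction with Bernstein errors).** *Let $\lambda>0$, $\gamma=1-\lambda$, $\eta=\lambda H\le1/5$ and $0\le\alpha\le\lambda\eta$. Suppose that $v\in[0,1]^S$ and a deterministic policy $\pi$ satisfy, for all $s$,*
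$$v(s)\ge\lambda r(s,a)+\gamma P_{sa}v-3\alpha\quad\text{for all }a,\tag{3}$$
$$v(s)\le\lambda r(s,a)+\gamma P_{sa}v+2\sqrt\alpha\,\sigma_{sa}(v)+3\alpha\quad\text{for }a=\pi(s).\tag{4}$$
*Then*
$$\lVert\rho^\star-\rho^\pi\rVert_\infty\le900\,\eta\,(\mathsf T_{\rm drop}+1)+\min\Big\{20\sqrt{\alpha\mathsf T_{\rm chg}},\ \frac{100\alpha}{\lambda\eta}\Big\}.$$

*Proof highlights.* Each step incurs an error of order $\lambda\eta$. These errors cannot simply be summed, since the transient phase may be arbitrarily long. We build a nonnegative potential that measures how much $v$ overestimates $\rho^\star$. When the potential exceeds a constant multiple of $\eta$, discounting cancels the per-step error. After clipping the potential at that level, only two costs remain: $O(\eta)$ per gain-dropping step, and a term controlled by the total variance of $\rho^\star(S_t)$. That variance is at most one.

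Condition (3) contains no variance term, and we obtain it through optimism.

**Algorithm 1 (Optimistic discounted planning).** The inputs are $n,H,T,\varepsilon,\delta$.

1. Draw $n$ samples from each pair and form the empirical kernel $\widehat P$.
2. Set $\iota=\log\frac{4SA(n+1)}\delta$, $\ \alpha=\frac{4\iota}n$, $\ \lambda=\frac{\varepsilon}{1800H(T+1)}$ and $\gamma=1-\lambda$.
3. Let $\Phi_{sa}(v)$ be the maximum of $qv$ over distributions $q\ll\widehat P_{sa}$ with $\chi^2(q\Vert\widehat P_{sa})\le\alpha$.
4. Solve $\widehat v(s)=\max_a\{\lambda r(s,a)+\gamma\Phi_{sa}(\widehat v)\}$, and return a deterministic policy $\widehat\pi$ attaining the maxima.

The map in step 4 is a $\gamma$-contraction of $[0,1]^S$, so $\widehat v$ is well defined.

**Theorem 4 (Sample complexity of general MDPs).** *Let $\varepsilon,\delta\in(0,1)$. Suppose that $\lVert h^\star\rVert_{\rm span}\le H$ and $\mathsf T_{\rm drop}\le T$, where $H\ge1$ and $T\ge0$. If*
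$$n\ge\frac{C\iota}{\varepsilon^2}\Big(H(T+1)^2+\min\Big\{\mathsf T_{\rm chg},\frac{H(T+1)^2}{\varepsilon}\Big\}\Big),$$
*then Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The bound does not involve $\mathsf B$, and the algorithm does not need to know $\mathsf T_{\rm chg}$. For weakly communicating MDPs, taking $T=0$ gives $\widetilde O(SAH/\varepsilon^2)$. For bounded $T$ the bound is at most $\widetilde O(SA(H+\mathsf T_{\rm chg})/\varepsilon^2)$, which sharpens the general bound of [18]. For large $T$ the two are incomparable.

Theorems 1, 2 and 4, together with Lemma 7, give the following characterization.

**Corollary 5 (Minimax rate).** *Assume (2). Over the MDPs with $\lVert h^\star\rVert_{\rm span}\le H$, $\mathsf T_{\rm drop}\le T$ and $\mathsf T_{\rm cross}\le G$, the least budget of an $\varepsilon$-correct oblivious algorithm is*
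$$\widetilde\Theta\Big(\frac{SA}{\varepsilon^2}\Big(HT^2+\min\Big\{G,\frac{HT^2}\varepsilon\Big\}\Big)\Big).$$
*The same holds with $\mathsf T_{\rm chg}$ in place of $\mathsf T_{\rm cross}$. It also holds for adaptive algorithms whenever $G\le HT^2$ or $A=O(1)$.*

Finally, we show that retuning the usual method does not achieve this rate. The *discounted plug-in method* draws $n$ samples per pair and returns an optimal policy of $(\widehat P,r,\gamma)$. It is Algorithm 1 of [18] without the reward perturbation.

**Theorem 6 (Suboptimality of the plug-in method).** *Assume (2), and let $\varepsilon$ be below a small absolute constant. Let $\gamma\in(0,1)$ be any function of $(S,A,H,T,\varepsilon,n)$. If the discounted plug-in method is $\varepsilon$-correct on the MDPs with $\lVert h^\star\rVert_{\rm span}\le H$ and $\mathsf T_{\rm drop}\le T$, then $n\ge cHT^3/\varepsilon^3$.*

The reason is an asymmetry. Wrongly accepting a gamble of constant variance is a mistake that can be made only $O(1)$ times in expectation. Wrongly declining it can be repeated $T$ times.

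## 5 Conclusion

The additive form of the bound $\widetilde O(SA(\mathsf B+H)/\varepsilon^2)$ depends on $\mathsf B$ counting transient time inside end components. Without that part, the optimal rate is multiplicative. When only gain-dropping steps are counted, it is also cubic in $1/\varepsilon$.

Our bounds are tight only up to logarithmic factors, and Algorithm 1 needs upper bounds on the span and on $\mathsf T_{\rm drop}$. For adaptive algorithms under the gain-dropping assumption alone, we prove the lower bound $\Omega(SAHT^2/\varepsilon^2+SHT^2/\varepsilon^3)$. Whether the cubic term must also carry a factor of $A$ remains open.

## A Proofs of the lower bounds

Each hard instance is a disjoint union of $m=\lfloor S/7\rfloor$ blocks, padded to $S$ states with absorbing states of reward zero. Within each family, the rewards do not depend on the hidden parameters. We set $K=T/2\ge1$.

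### A.1 Technical lemmas

**Lemma 7.** *The gain $\rho^\star$ is constant on every end component, and in particular on every recurrent class of a deterministic policy. Moreover, $\mathsf T_{\rm drop}\le\mathsf T_{\rm chg}\le\mathsf T_{\rm cross}\le\mathsf B$.*

*Proof.* Let $s$ minimize $\rho^\star$ over an end component, and let $(s,a)$ belong to the component. Since $P_{sa}\rho^\star\le\rho^\star(s)$, every successor of $(s,a)$ is also a minimizer. Strong connectivity then makes $\rho^\star$ constant on the component.

Thus gain-changing pairs lie in no end component. Gain-dropping pairs are clearly gain-changing. Finally, a recurrent class together with the policy's actions is an end component, so pairs outside end components are used only at transient states. ∎

The next lemma is a standard bandit argument.

**Lemma 8.** *Let $D_{\rm KL}(Q'\Vert Q)\le d$. Consider $m$ groups of arms, each indexed by $\{1,2\}\times[k]$. Independently in each group $i$, a uniformly random arm $(b_i,a_i)$ has law $Q$, and the other arms have law $Q'$. Any adaptive procedure that outputs $(b_1,\dots,b_m)$ with probability at least $0.7$ makes at least $mk/(250d)$ pulls in expectation.*

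*Proof.* Let $\bar N$ be the expected number of pulls, and choose a group $i$ that receives at most $\bar N/m$ of them in expectation. Stop the procedure, with an arbitrary guess, just before it exceeds $M=10\bar N/m$ pulls in group $i$. By Markov's inequality, the stopped procedure finds $b_i$ with probability at least $0.6$.

Let $\mathbb P_\theta$ be its law given $(b_i,a_i)=\theta$, and let $\mathbb P_0$ be its law when all arms of group $i$ have law $Q'$. Under $\mathbb P_0$, the success probability averaged over $\theta$ is $1/2$. If $N_\theta$ counts the pulls of arm $\theta$ in group $i$, the chain rule [11, Chapter 15] gives $D_{\rm KL}(\mathbb P_0\Vert\mathbb P_\theta)\le d\,\mathbb E_0N_\theta$. By Pinsker's inequality [15] and Jensen's inequality,
$$0.1\le\frac1{2k}\sum_\theta\sqrt{\frac{d\,\mathbb E_0N_\theta}2}\le\sqrt{\frac{dM}{4k}}.$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 1

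**Construction.** Fix an $\varepsilon$-correct algorithm with budget $N$, and set
$$\xi=\frac{2\varepsilon}K\le\frac18,\qquad p=\frac1H,\qquad p'=p\,\frac{1+2\xi}{1-2\xi}<1,\qquad\kappa=\frac1{20(N+1)}.$$
A block has states $x,z,f,\ell_1,u_1,\ell_2,u_2$ and a hidden parameter $(b,a^\star)\in\{1,2\}\times[A]$. Write $b'=3-b$. In the table, all unlisted probability is placed on a self-loop.

| State | Action | Reward | Transitions |
|---|---|---|---|
| $x$ | $1$ | $1/2$ | to $\ell_1$ |
| $x$ | any other | $1/2$ | to $\ell_2$ |
| $\ell_b$ | any | $0$ | to $u_b$ w.p. $p$; to $x$ w.p. $\kappa$ |
| $\ell_{b'}$ | any | $0$ | to $u_{b'}$ w.p. $p$; to $z$ w.p. $\kappa$ |
| $u_j$ | $a$ | $1$ | to $\ell_j$ w.p. $p$ if $(j,a)=(b,a^\star)$, otherwise w.p. $p'$ |
| $z$ | $1$ ("wait") | $0$ | to $\ell_{b'}$ w.p. $\kappa$ |
| $z$ | any other ("leave") | $1/2-\xi$ | to $x$ w.p. $1-1/K$; to $f$ w.p. $1/K$ |
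| $f$ | any | $1/2-2\varepsilon$ | absorbing |

Call an action at $x$ *wrong* if it leads to $\ell_{b'}$.

**Crossing time.** Apart from the wrong and leave actions, every pair lies in an end component with state set $\{x,\ell_b,u_b\}$, $\{z,\ell_{b'},u_{b'}\}$ or $\{f\}$. Each leave action causes absorption with probability $1/K$, so at most $K$ are taken in expectation. Every wrong action after the first requires a new leave action that returns to $x$. Hence at most $1+K(1-1/K)=K$ wrong actions are taken in expectation, and $\mathsf T_{\rm cross}\le2K=T$.

**Cost of a wrong action.** Suppose that $\pi$ gives positive probability to a wrong action.

- If $\pi$ leaves $z$ with positive probability, then $f$ is reachable from every state of the block. Hence $\rho^\pi(x)=1/2-2\varepsilon$.
- Otherwise the chain started at $x$ ends in $\{z,\ell_{b'},u_{b'}\}$. The stationary law there satisfies $\mu(z)=\mu(\ell_{b'})\ge\mu(u_{b'})$, so the gain is at most $1/3$.

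In both cases $\rho^\pi(x)\le1/2-2\varepsilon$.

**Optimal gain and span.** Let $\rho$ equal $1/2$, $1/2-\xi$ and $1/2-2\varepsilon$ on the three end components, respectively. Let $h(u_b)=H/2$ and $h(u_{b'})=(1/2-\xi)H$, with $h=0$ elsewhere. Using $K\xi=2\varepsilon$ and $p/(p+p')=1/2-\xi$, substitution shows that $(\rho,h)$ solves (1). Thus $\rho^\star=\rho$.

The only actions that fail to attain the maxima in (1) are the wrong actions, the wait action, and the actions $a\ne a^\star$ at $u_b$. A gain-optimal policy uses neither of the first two kinds, by the preceding paragraph and $1/3<1/2-\xi$. It therefore makes $u_b$ recurrent, and must play $a^\star$ there to achieve gain $1/2$. Consequently $h^\star=h-P^\infty_{\pi^\star}h$. Since $0\le h\le H/2$ on all blocks, $\lVert h^\star\rVert_{\rm span}\le H$.

**Information.** An $\varepsilon$-optimal policy puts no mass on wrong actions, so it reveals $b$ in every block. Setting $\kappa$ to zero changes the law of each query by at most $\kappa$ in total variation. When run on the modified kernel, the algorithm therefore still recovers all the $b$'s with probability at least $3/4-N\kappa\ge0.7$.

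In the modified kernel, only queries at $u_1$ and $u_2$ depend on the hidden parameter. This is the setting of Lemma 8 with $k=A$, $Q=\mathrm{Ber}(p)$ and $Q'=\mathrm{Ber}(p')$. Since $p'-p\le16\xi p/3$ and $p\le1/2$,
$$D_{\rm KL}(Q'\Vert Q)\le\frac{(p'-p)^2}{p(1-p)}\le\frac{57\xi^2}H.$$
Hence $N\ge mAH/(250\cdot57\,\xi^2)$. Substituting $\xi=4\varepsilon/T$ and $m\ge S/14$ completes the proof. ∎

### A.3 Proof of Theorem 2

**Construction.** Let $L=\min\{HK/(4\varepsilon),\,G/T\}\ge1$, so that $LK\ge\Lambda/16$. A block has states $x,y_1,y_2$, where all actions have reward $1/2$, and absorbing states $o_1,o_0$ with rewards $1,0$. Its hidden parameters are $b\in\{1,2\}$ and a *live* action $a^\star\in[A]$. Put $b'=3-b$, $q_b=1/2$ and $q_{b'}=1/2-4\varepsilon$.

At $x$, action $1$ leads to $y_1$ and all other actions lead to $y_2$. At $y_j$, every action except $a^\star$ leads to $o_0$. The live action moves to $y_j,x,o_1,o_0$ with respective probabilities
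$$1-\frac1L,\qquad\frac1L\Big(1-\frac1K\Big),\qquad\frac{q_j}{LK},\qquad\frac{1-q_j}{LK}.$$

**Parameters.** Equation (1) is solved by
$$\rho(x)=\rho(y_b)=\tfrac12,\qquad\rho(y_{b'})=\tfrac12-\tfrac{4\varepsilon}K,\qquad\rho(o_i)=i,\qquad h(y_{b'})=\tfrac{4\varepsilon L}K,$$
with $h=0$ elsewhere. Every action attaining the first maximum in (1) attains the second, and $h$ vanishes on the recurrent states $o_0,o_1$. Thus $h^\star=h$, which has span at most $H$.

After any visit to $x$ or $y_j$, the probability of a later visit to $x$ is at most $1-1/K$. So in expectation there are at most $K$ visits to $x$ and at most $K$ sojourns in $\{y_1,y_2\}$. Each sojourn has mean length at most $L$. Therefore $\mathsf T_{\rm cross}\le K(L+1)\le TL\le G$.

The gain-dropping actions are those from $x$ to $y_{b'}$ and the non-live actions at $y_1,y_2$. At most one of the latter is ever taken, so $\mathsf T_{\rm drop}\le K+1\le T$.

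**Information.** Suppose that $\pi$ moves from $x$ to $y_{b'}$ with probability $\omega$. Each excursion from $x$ ends in $o_1$ with probability at most $(1/2-4\varepsilon\omega)/K$, and there are at most $K$ excursions in expectation. Thus $\rho^\pi(x)\le1/2-4\varepsilon\omega$. An $\varepsilon$-optimal policy has $\omega\le1/4$, so it reveals $b$.

Apply Lemma 8 with $k=1$. The testing procedure draws the live actions uniformly itself, pulls an arm for each query to a live pair, and simulates all other queries. After identifying the two self-loop outcomes, the divergence between the arms is
$$\frac1{LK}D_{\rm KL}\big(\mathrm{Ber}(\tfrac12-4\varepsilon)\,\Vert\,\mathrm{Ber}(\tfrac12)\big)\le\frac{64\varepsilon^2}{LK}.$$
So the expected number of queries to live pairs is at least $cS\Lambda/\varepsilon^2$. This expectation is at most $N$. For an oblivious algorithm it is at most $N/A$, because the queries are independent of the live actions. ∎

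## B Proofs for the algorithms

### B.1 Proof of Theorem 3

Let $h=h^\star-\min h^\star$, so that $0\le h\le H$. For a pair $(s,a)$, define
$$\Delta=\rho^\star(s)-P_{sa}\rho^\star\ge0,\qquad I=\mathbb 1\{\Delta>0\},\qquad g=\rho^\star(s)+h(s)-r(s,a)-P_{sa}h.$$
By (1), $g\ge0$ when $I=0$. We always have $g\ge-2H$, so $\lambda g\ge\lambda g_+-2\eta I$. Below we suppress the arguments $s$ and $a$.

**Step 1: optimism.** Put $w=v-\rho^\star-\lambda h+4\eta$. Direct substitution gives, for every pair,
$$\lambda r+\gamma Pv-v=\gamma Pw-w-\gamma\Delta-\lambda g-\lambda^2Ph+4\lambda\eta.\tag{5}$$
Along $\pi^\star$ we have $\Delta=g=0$, and by (3) the left side is at most $3\lambda\eta$. Since $\lambda^2Ph\le\lambda\eta$, we get $w\ge\gamma P_{\pi^\star}w$. Iterating shows that $w\ge0$.

From now on, every pair is of the form $(s,\pi(s))$. By (4) and (5),
$$w+\gamma\Delta+\lambda g\le\gamma Pw+7\lambda\eta+2\sqrt\alpha\,\sigma(v).\tag{6}$$

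**Step 2: absorbing the variance of the bias.** Let $k=H-h$ and $\phi=\lambda^2k^2\in[0,\eta^2]$. If $I=0$, then $g\ge0$ gives $Pk\ge k-1$, and so
$$(Pk)^2\ge k^2+2k(Pk-k)\ge k^2-2H.$$
If $I=1$, then $(Pk)^2\ge0\ge k^2-H^2$. Since $\sigma^2(h)=P(k^2)-(Pk)^2$, in both cases
$$\lambda^2\sigma^2(h)\le P\phi-\phi+2\lambda\eta+\eta I.\tag{7}$$

Set $W=w+\phi$, so that $0\le W\le1+4\eta+\eta^2\le2$. We have $v=W+\rho^\star+(\lambda h-\phi)-4\eta$, and $\lambda h-\phi$ is a $2\lambda$-Lipschitz function of $h$. Therefore
$$\sigma(v)\le\sigma(W)+\sigma(\rho^\star)+2\lambda\sigma(h).$$
Insert this into (6). Then use $4\sqrt\alpha\,\lambda\sigma(h)\le4\lambda\eta+\lambda^2\sigma^2(h)$, inequality (7), and $P\phi\le\gamma P\phi+\lambda\eta$. The result is
$$W+\gamma\Delta+\lambda g_+\le\gamma PW+2\sqrt\alpha\,\sigma(W)+14\lambda\eta+3\eta I+2\sqrt\alpha\,\sigma(\rho^\star).\tag{8}$$

**Step 3: absorbing the variance of $W$.** Let $F(t)=t+t^2$, whose derivative lies in $[1,5]$ on $[0,2]$. Define $\Psi=F(W)$ and $M=F^{-1}(P\Psi)\in[0,2]$. Since $F(M)-F(PW)=\sigma^2(W)$, we have $M\ge PW+\sigma^2(W)/5$. Also,
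$$2\sqrt\alpha\,\sigma(W)\le\frac{\gamma\sigma^2(W)}5+\frac{5\alpha}\gamma\le\frac{\gamma\sigma^2(W)}5+10\lambda\eta.$$
So the first two terms on the right of (8) sum to at most $\gamma M+10\lambda\eta$. Divide (8) by $\gamma$ and use $1+\lambda\le1/\gamma\le2$. This gives $M-W\ge X-Y$, where
$$X=\lambda W+\Delta+\lambda g_+\ge0,\qquad Y=48\lambda\eta+6\eta I+4\sqrt\alpha\,\sigma(\rho^\star)\ge0.$$
By the mean value theorem, $P\Psi-\Psi=F(M)-F(W)\ge X-5Y$. Write $\beta=20\sqrt\alpha\,\sigma(\rho^\star)$. Since $W\ge\Psi/3$, we obtain
$$P\Psi-\Psi\ge\tfrac\lambda3\Psi+\Delta+\lambda g_+-240\lambda\eta-30\eta I-\beta.\tag{9}$$

**Step 4: recurrent states.** Let $\mu$ be the stationary law of a recurrent class of $\pi$. By Lemma 7, $\rho^\star$ is constant on the class, and $\Delta=I=\beta=0$ there. Averaging (9) under $\mu$ gives
$$\mu\Psi\le720\eta,\qquad\mu g\le240\eta.\tag{10}$$
On the class, $\mu g=\rho^\star-\rho^\pi$. The chain almost surely enters some recurrent class, so for every $s$,
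$$\rho^\pi(s)\ge\lim_{t\to\infty}\mathbb E_s^\pi\rho^\star(S_t)-240\eta=\rho^\star(s)-\mathbb E_s^\pi\sum_{t\ge0}\Delta(S_t)-240\eta.\tag{11}$$

**Step 5: clipping.** Let $\overline\Psi=(\Psi-723\eta)_+$. We claim that at every state,
$$P\overline\Psi-\overline\Psi\ge\Delta-900\eta I-(\beta-\lambda\eta)_+.\tag{12}$$
Note that $P\overline\Psi\ge P\Psi-723\eta$. There are three cases.

- If $\Psi\ge723\eta$, the left side is at least $P\Psi-\Psi$. By (9), this is at least $\Delta-30\eta I-(\beta-\lambda\eta)$.
- If $\Psi<723\eta$ and $I=0$, the left side is nonnegative and the right side is nonpositive.
- If $\Psi<723\eta$ and $I=1$, the left side is at least $P\Psi-\Psi-723\eta$. By (9), this is at least $\Delta-(753+241\lambda)\eta-(\beta-\lambda\eta)$, which suffices because $\lambda\le1/5$.

On a recurrent class, (12) reads $P\overline\Psi\ge\overline\Psi$, so $\overline\Psi$ is constant there by the maximum principle. By (10), it vanishes at some state of the class. Thus $\overline\Psi=0$ on all recurrent states, and $\mathbb E^\pi_s\overline\Psi(S_t)\to0$. Summing (12) along the chain yields
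$$\mathbb E_s^\pi\sum_t\Delta(S_t)\le900\eta\,\mathsf T_{\rm drop}+\mathbb E_s^\pi\sum_t(\beta(S_t)-\lambda\eta)_+.\tag{13}$$

**Step 6: total variance of the gain.** Since $P\rho^\star\le\rho^\star\le1$,
$$\sigma^2(\rho^\star)=P[(1-\rho^\star)^2]-(1-P\rho^\star)^2\le P[(1-\rho^\star)^2]-(1-\rho^\star)^2.$$
This telescopes along the chain, so $\mathbb E^\pi_s\sum_t\beta(S_t)^2\le400\alpha$.

We now bound the last term of (13) in two ways. First, $\beta$ vanishes off the gain-changing pairs, so Cauchy–Schwarz gives the bound $20\sqrt{\alpha\mathsf T_{\rm chg}}$. Second, $(\beta-\lambda\eta)_+\le\beta^2/(4\lambda\eta)$ gives the bound $100\alpha/(\lambda\eta)$. Combining these with (11) and (13) proves the theorem. ∎

### B.2 Proof of Theorem 4

We use two inequalities from [12, Theorems 3 and 10]. Take $n\ge2$ independent copies of a variable in $[0,1]$ with variance $\sigma^2$, and let $V_n$ be the unbiased sample variance. With probability at least $1-4e^{-\iota}$, the sample mean is within $\sigma\sqrt{2\iota/n}+\iota/(3n)$ of the true mean, and $|\sqrt{V_n}-\sigma|\le\sqrt{2\iota/(n-1)}$.

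**Lemma 9.** *If $\alpha\le1$ in Algorithm 1, then with probability at least $1-\delta$, every pair satisfies*
$$-3\alpha\le\Phi_{sa}(\widehat v)-P_{sa}\widehat v\le2\sqrt\alpha\,\sigma_{sa}(\widehat v)+3\alpha.$$

*Proof.* First fix a pair and a vector $v\in[0,1]^S$. Let $\sigma$ and $\widehat\sigma$ be the standard deviations of $v$ under $P$ and $\widehat P$. Then
$$\sqrt\alpha\,\widehat\sigma-\alpha\le\Phi(v)-\widehat Pv\le\sqrt\alpha\,\widehat\sigma.$$
The upper bound is Cauchy–Schwarz. For the lower bound, take $q(s')=\widehat P(s')\big(1+\theta(v(s')-\widehat Pv)\big)$ with $\theta=\min\{1,\sqrt\alpha/\widehat\sigma\}$. This $q$ is feasible, and $qv-\widehat Pv=\theta\widehat\sigma^2\ge\sqrt\alpha\,\widehat\sigma-\alpha$.

Since $\widehat\sigma^2\le V_n\le2\widehat\sigma^2$, the cited inequalities give, with probability at least $1-4e^{-\iota}$,
$$|(\widehat P-P)v|\le\sigma\sqrt{\alpha/2}+\alpha/12,\qquad\widehat\sigma\le\sigma+\sqrt\alpha,\qquad\sigma\le\sqrt2\,\widehat\sigma+\sqrt\alpha.$$
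On this event,
$$-2\alpha\le\Phi(v)-Pv\le2\sqrt\alpha\,\sigma+2\alpha.\tag{14}$$

To pass to $\widehat v$, we follow [1]. For $u\in[0,1]$, let $v^{s,u}$ be the fixed point of the map in step 4 of Algorithm 1, with its coordinate $s$ replaced by the constant $u$. This vector is independent of the samples drawn at $s$. By contraction, $\lVert v^{s,u}-v^{s,u'}\rVert_\infty\le|u-u'|$. By uniqueness of the fixed point, $v^{s,\widehat v(s)}=\widehat v$.

A union bound shows that, with probability at least $1-\delta$, (14) holds at each pair $(s,a)$ for all $v^{s,u}$ with $u\in\{0,1/n,\dots,1\}$. One of these vectors is within $1/(2n)\le\alpha/8$ of $\widehat v$. Replacing it by $\widehat v$ changes each of $\Phi(v)-Pv$ and $2\sqrt\alpha\,\sigma$ by at most $\alpha/4$. ∎

*Proof of Theorem 4.* Here $\eta=\lambda H=\varepsilon/(1800(T+1))$ and $\lambda\eta=\eta^2/H$. For $C$ large enough, the assumption on $n$ gives $\alpha\le\lambda\eta$. It also gives at least one of
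$$\alpha\,\mathsf T_{\rm chg}\le\varepsilon^2/1600,\qquad\alpha\le\varepsilon\lambda\eta/200.$$
On the event of Lemma 9, $(\widehat v,\widehat\pi)$ satisfies (3) and (4). Each of the two terms in Theorem 3 is then at most $\varepsilon/2$. ∎

### B.3 Proof of Theorem 6

Let $\lambda=1-\gamma$, $K=T/2$, $\xi=2\varepsilon/K$ and $\kappa=1/(100nA)$. For small enough $\varepsilon$ we have $\xi\le10^{-3}$, and Theorem 1 gives $n\ge400$.

We use six states $x,y,d,f,o_1,o_0$, padded with absorbing states.

- The states $f,o_1,o_0$ are absorbing. The rewards of $f$ and $o_0$ are $1/2-2\varepsilon$ and $0$.
- At $x$, all rewards are $1/2$. Action $1$ leads to $y$, and the other actions lead to $d$.
- At $d$, every action has reward $1/2-\xi$. It moves to $x$ with probability $\kappa(1-1/K)$, moves to $f$ with probability $\kappa/K$, and otherwise stays.
- At $y$, every action except action $1$ has reward $0$ and leads to $o_0$.

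Action $1$ at $y$ and the reward of $o_1$ are specified below, in such a way that $\rho^\star(y)=1/2$. It follows that $\rho^\star(x)=1/2$, $\rho^\star(d)=1/2-\xi$ and $\mathsf T_{\rm drop}\le K+1\le T$. A policy that always moves from $x$ to $d$ has gain $1/2-2\varepsilon$ at $x$.

With probability at least $0.99$, no sample leaves $d$, and the normalized empirical value of $d$ is $1/2-\xi$. Let $U$ be the normalized empirical value of always playing action $1$ at $y$. On this event, the plug-in method fails whenever $U<1/2-\xi$.

**Case 1: $\lambda\ge8\xi/H$.** Give $o_1$ reward $1/2$. Let action $1$ at $y$ have reward $0$, move to $o_1$ with probability $1/H$, and otherwise stay. Then $h^\star$ takes values in $[-H/2,0]$.

By Markov's inequality, the empirical probability $\widehat q$ of moving to $o_1$ is at most $2/H$ with probability at least $1/2$. In that case
$$\frac12-U=\frac12\cdot\frac\lambda{\lambda+\gamma\widehat q}\ge\frac12\cdot\frac{8\xi}{8\xi+2}>\xi.$$
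The method then fails with probability at least $0.49$, so this case cannot occur.

**Case 2: $\lambda<8\xi/H$.** Here $\gamma\ge1/2$. Put $k=\max\{n\lambda,400\}\le n$, and give $o_1$ reward $1$. Let action $1$ at $y$ have reward $1/2$, move to each of $o_1,o_0$ with probability $k/(2n)$, and otherwise stay. Then $h^\star=0$.

Let $J_1,J_0$ count the sampled transitions of this action to $o_1,o_0$, and let $J=J_1+J_0$. Solving the empirical Bellman equation gives
$$\frac12-U=\frac{J_0-J_1}{2(n\lambda/\gamma+J)}.$$
By Chebyshev's inequality, $k/2\le J\le3k/2$ with probability at least $0.99$. For such $J$, the event $J_0-J_1>7\xi k$ implies $U<1/2-\xi$.

Given $J$, the difference $J_0-J_1$ is symmetric, its values are spaced by $2$, and each value has probability at most $J^{-1/2}$. The event therefore has conditional probability at least
$$\frac12-\frac{7\xi k+1}{2\sqrt J}\ge0.46-5\xi\sqrt k.$$
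If $\xi\sqrt k\le1/50$, the method fails with probability at least $0.99\cdot0.36-0.01>1/4$. Hence $k>1/(2500\xi^2)\ge400$, which forces $k=n\lambda$. We conclude that
$$n>\frac1{2500\,\xi^2\lambda}>\frac H{20000\,\xi^3}.$$
Substituting $\xi=4\varepsilon/T$ completes the proof. ∎
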